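# Set Cover from a Read-Only Disk

Claude

*Autonomous unpublished manuscript*

## Abstract

Disk Friendly Greedy finds a logarithmic approximation to Set Cover at the I/O cost of a few scans, but it rewrites the instance on disk. Streaming algorithms write nothing, and pay with many passes or a large approximation factor. Streaming lower bounds assume sequential access, whereas a file can be read in any order. We prove lower bounds that allow this freedom, and give matching algorithms.

Consider polynomial-size instances with $n$ elements and sets of size at most $\Delta$, stored in $N$ blocks of $B\le n$ words. Let $\alpha$ be at least a large constant times $\log^2 n$, and let $\min\{B,\Delta\}$ exceed a large constant power of $\alpha$. With $n\operatorname{polylog} n$ workspace, the worst-case cost of an $\alpha$-approximation is equivalent to $\Theta(\log_\alpha\min\{B,\Delta\})$ scans. The lower bound is unconditional and holds for randomised algorithms with arbitrary adaptive seeks. For instances of average element frequency at most $B^{1-\varepsilon}$, we also determine the trade-off between reads and scratch space. Finally, for fixed $p$ and $\gamma>0$, $\Delta\ge\log n$ and sufficiently long blocks, the factor $O(\Delta^{1/(p+1)})$ of $p$-pass Emek-Rosén cannot be improved with $n\operatorname{polylog} n$ workspace and $(p+1-\gamma)N$ reads.

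## 1 Introduction

In the Set Cover problem, we are given $m$ subsets of a universe of $n$ elements, and we look for as few of them as possible whose union is the universe. Let $\Delta$ be the largest set size and $M$ the sum of the set sizes. An instance that is too large for RAM is kept in a file of $N=M/B$ blocks of $B$ words each. The relevant cost is then the number of blocks transferred. One scan of the file costs $N$.

Two kinds of algorithms are used on such instances. Disk Friendly Greedy (DFG), due to Cormode et al. [11], achieves an $O(\log\Delta)$-approximation with $O(N)$ transfers, using $\Theta(M)$ words of scratch disk. Blelloch et al. [7] give a related algorithm for the case where even the universe exceeds RAM. Semi-streaming algorithms instead use $\widetilde O(n)$ memory and no scratch disk. Emek and Rosén [12] obtain the factor $O(\sqrt n)$ in one pass, and Chakrabarti and Wirth [10] obtain $(p+1)n^{1/(p+1)}$ in $p$ passes.

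Barlow, Konrad and Nandasena [4] compared the two approaches experimentally, and showed that a $p$-pass version of Emek-Rosén has approximation factor at most $8(p+1)\Delta^{1/(p+1)}$. On their largest instance, DFG found a cover 20% smaller than one-pass Emek-Rosén, but needed 15GB of scratch disk and 49GB of additional disk traffic.

It is natural to ask whether this rewriting is necessary. For sequential access, much is known. Semi-streaming algorithms need $\Omega(\log n/\log\log n)$ passes to reach a polylogarithmic factor [10], and Assadi and Sundaresan [3] recently proved a nearly optimal trade-off between space, passes and approximation. However, the inputs in [4] are files on a solid-state drive. An algorithm may skip blocks, return to some blocks many times, and choose every address based on what it has seen. Pass lower bounds do not apply to such algorithms. They leave open that $O(N)$ well-chosen reads match DFG without any writing.

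**Our Contributions** We rule this out, and determine how much seeking helps. The *workspace* $s\ge n$ of an algorithm is its RAM plus its scratch disk, measured in words. We assume $B\le n$ and $M\le n^{O(1)}$. In the first two results, $c$ is a sufficiently large constant, $\alpha\ge c(\log n+\log^2B)$, and the displayed minimum is at least $\alpha^c$.

1. **Small workspace (Theorem 6.2).** With $s=n\operatorname{polylog}n$, an $\alpha$-approximation can always be found with
$$O\big(N\log_\alpha\min\{B,\Delta\}\big)$$
reads, and there are file lengths $N$ for which this is optimal. The block size thus takes over the role that $n$ plays in streaming.

2. **Reads against workspace (Theorem 6.3).** If $M/n\le B^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $s\ge cn\log n$, then the optimal number of reads is
$$\Theta\big(N\log_\alpha\min\{\Delta,M/s\}\big).$$
In particular, if $\Delta$ is superpolylogarithmic, a polylogarithmic factor with $O(N)$ reads requires workspace $M/\operatorname{polylog}n$. In this range, the scratch space of DFG is necessary up to polylogarithmic factors.

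3. **Few scans (Theorem 6.4).** Fix $p\ge1$ and $\gamma>0$. Let $s=n\operatorname{polylog}n$, $\Delta\ge\log n$ and $B\ge\Delta^2\operatorname{polylog}n$. For suitable $N$, every algorithm making at most $(p+1-\gamma)N$ reads has approximation factor $\Omega(\Delta^{1/(p+1)})$. Multi-Pass Emek-Rosén is therefore optimal up to a constant factor even against algorithms that seek freely and get almost a full extra scan.

To our knowledge, these are the first superlinear I/O lower bounds for approximating Set Cover within such factors that allow unrestricted seeks. They make no assumption on how the workspace encodes data. The bounds are asymptotic, and we make no numerical claim about particular data sets. We do note that the condition on $M/n$ is a natural one: the four largest instances in [4] have $M/n$ between 36 and 57, while a 4KB block holds about a thousand 4-byte elements.

**Techniques** The usual time-space arguments do not apply directly. The method of Borodin and Cook [8] needs an output much longer than the workspace, but a cover fits into our workspace. A reduction from communication with unlimited rounds also fails, since players who share the sets can simulate threshold greedy with little communication. We therefore need a reduction that preserves the number of rounds.

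We scatter many independent small instances over the file, far more instances than there are blocks. For any fixed schedule of reads, many of them have their blocks visited in an unhelpful order. A direct product lemma shows that the probability of solving most of these is exponentially small in their number. This is small enough for a union bound over *all* schedules, which removes adaptivity.

Several ingredients come from earlier work. Fixing a schedule and grouping locations by the times at which they are read is an idea from branching programs [9, 5, 6]. Counting alternations in a fixed schedule goes back to Alon and Maass [2]. Our small instance is an algebraic form of the construction in [3], which builds on [10]. Jain et al. [15] proved a strong direct product theorem for two-party pointer chasing. We need a version for several players and a constant fraction of the copies. We prove it using the partition of Göös et al. [13], which Mao et al. [16] previously applied to pointer chasing.

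## 2 Preliminaries

### 2.1 Problem Definition

An instance is a sequence $S_0,\dots,S_{m-1}$ of non-empty sets, not necessarily distinct, with union $\mathcal U$. The identifier of a set is its position in the sequence. A solution is a list of identifiers whose sets cover $\mathcal U$, and $\mathsf{Opt}$ is a smallest solution.

We treat $n\ge|\mathcal U|$ and $\Delta\ge\max_i|S_i|$ as known upper bounds. Throughout, $n$ is sufficiently large, $2\le\Delta\le n$, $B\le n$ and $M\le n^{O(1)}$. We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the binary logarithm.

### 2.2 Block Access

We use the external memory model [1] with a read-only input. A word has $w$ bits, where $\log n\le w=O(\log n)$. The input file lists the $M$ pairs $(i,x)$ with $x\in S_i$, one per word, sorted by $i$. For simplicity, we assume that $M=NB$.

**Definition 2.1. (Workspace)** *An algorithm with workspace $s\ge n$ keeps a state of $sw$ bits and has free access to a random string. In each step it chooses a block, reads it and updates its state. The choice and the update may be arbitrary functions of the information available. The output is determined by the final state and the random string.*

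An algorithm has *approximation factor $\alpha$* for the parameters $n,\Delta,N,B$ if, on every instance with these parameters, it returns a cover of size at most $\alpha|\mathsf{Opt}|$ with probability at least $2/3$. Bounds on reads are worst-case bounds.

Scratch disk is part of the state. Our lower bounds therefore hold even if access to it is free, while our upper bounds charge for it.

## 3 Greedy-Like Algorithms on Disk

All algorithms in this paper add sets whose number of uncovered elements exceeds a threshold. Their analysis uses a standard fact [11, 10].

**Observation 3.1.** *Suppose that every set has at most $\tau'$ uncovered elements. If every set added from now on covers at least $\tau$ new elements, then at most $(\tau'/\tau)|\mathsf{Opt}|$ sets are added.*

Indeed, at most $\tau'|\mathsf{Opt}|$ elements remain to be covered.

DFG with granularity 2 stores the sets of size in $[2^i,2^{i+1})$ in bucket $i$, and processes the buckets by decreasing $i$. A set in bucket $i$ is added if it has at least $2^i$ uncovered elements. Otherwise, its uncovered part, if non-empty, moves to the appropriate lower bucket. By Observation 3.1, each bucket contributes at most $2|\mathsf{Opt}|$ sets. A set of size $x$ causes at most $3x$ words to be written, since it visits strictly decreasing buckets. Each written word is read back once.

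With less scratch space, we can shrink the instance before running DFG. The shrinking step below is a simple case of the weighted partial covers studied in [12].

**Theorem 3.1.** *For every integer $p\ge1$ and every $1\le s'\le M$, there is a deterministic algorithm with approximation factor $2p(M/s')^{1/p}+O(\log\Delta)$. It uses $O(n\log n)$ words of RAM, writes at most $3s'$ words to scratch disk, and transfers at most $(p+8)N$ blocks in total.*

*Proof.* In a first scan, give each element a weight equal to the number of sets containing it. The total weight $\Phi$ of the uncovered elements is the size of the residual instance. Initially $\Phi=M$.

Let $q=(M/s')^{1/p}$. While $\Phi>0$, one scan reduces it by a factor $q$, as follows. For every power of two $\ell<2n$, run a separate trial that adds each set whose uncovered weight is at least $\Phi/(q\ell)$, where $\Phi$ is the value at the start of the scan. This trial adds at most $q\ell$ sets. If $\ell\ge|\mathsf{Opt}|$, it leaves weight at most $|\mathsf{Opt}|\Phi/(q\ell)\le\Phi/q$. Keep the trial with the smallest $\ell$ that achieves this reduction. It adds at most $2q|\mathsf{Opt}|$ sets.

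After $p$ such scans, $\Phi\le s'$. One more scan distributes the residual instance into buckets, and DFG completes the cover with at most $6s'/B\le6N$ transfers. The trials, and one block buffer per bucket, fit into $O(n\log n)$ words. ∎

## 4 Block-Sampled Greedy

A set with many uncovered elements must have them spread over many blocks. It can therefore be found by reading a random sample of the blocks. Estimating uncovered counts by sampling is familiar from local algorithms for Set Cover [14]. Here, the sampling rates grow geometrically, so all thresholds above roughly $B\log n$ together cost only $O(N)$ reads. The remaining thresholds are handled by full scans, as in Progressive Greedy [10].

Let $\lambda=\lceil24\ln(n^2M)\rceil=O(\log n)$, $\tau_0=B\lambda$ and $\Delta'=\min\{\Delta,\tau_0\}$.

**Algorithm 1: Block-Sampled Greedy**

```
input : an instance file and an integer p ≥ 1
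output: a list of identifiers
1  for i ← ⌊log(Δ/τ₀)⌋ down to 0 do          /* threshold τ = 2^i·τ₀ */
2      sample each block independently with probability 2^(−i)
3      foreach set S meeting a sampled block, in file order do
4          Y ← number of uncovered elements of S in sampled blocks
5          if Y ≥ τ₀/2 then read all of S and add it to the solution
6  for j ← 1 to p do
7      scan the file, adding each set with at least Δ'^(1−j/p)
       uncovered elements
8  return the solution
```

The first loop is empty if $\Delta<\tau_0$. The algorithm gives up if it samples more than $20N$ blocks in total. In line 5, it finds the rest of $S$ by walking left and right from a sampled block. It stores the covered elements, the solution, one set and a constant number of blocks.

### 4.1 Approximation Factor

**Lemma 4.1.** *With probability at least $1-1/n$, the following holds in every iteration of the first loop. A set with at least $\tau$ uncovered elements at its turn is added, and a set with at most $\tau/8$ is not.*

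*Proof.* Fix an iteration and a set $S$. Condition on the previous iterations and on the coins of all blocks that meet earlier sets. This determines the $u$ elements of $S$ that are uncovered at its turn, and fixes the coin of at most one block of $S$.

Let $Y'$ be the contribution of the other blocks to $Y$, so that $Y'\le Y\le Y'+B$. It is a sum of independent variables in $[0,B]$, with mean between $u\tau_0/\tau-B$ and $u\tau_0/\tau$.

If $u\ge\tau$, the mean is at least $3\tau_0/4$, and a Chernoff bound gives $\Pr[Y'<\tau_0/2]\le e^{-\lambda/24}$. If $u\le\tau/8$, the mean is at most $\tau_0/8$. Adding $S$ then requires $Y'\ge\tau_0/4$, which also has probability at most $e^{-\lambda/24}$. A union bound over at most $M$ sets and $n$ iterations completes the proof. ∎

**Theorem 4.1.** *Block-Sampled Greedy uses workspace $O(n)$ and at most $(p+25)N$ reads. Its approximation factor is at most*
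$$16(1+\log\Delta)+p\min\{\Delta,B\lambda\}^{1/p}.$$

*Proof.* The expected number of sampled blocks is at most $2N$, so the algorithm gives up with probability at most $1/10$. A set $S$ read in line 5 has at least $B$ elements. Reading it costs at most $|S|/B+4\le5|S|/B$ reads, and this happens at most once per set. Line 5 therefore costs at most $5N$ reads in total.

Assume that the algorithm does not give up and that the event of Lemma 4.1 holds. By induction, every set has fewer than $2\tau$ uncovered elements before the iteration with threshold $\tau$, and fewer than $\tau$ after it. By Observation 3.1, the iteration adds at most $16|\mathsf{Opt}|$ sets.

At line 6, every set has at most $\Delta'$ uncovered elements. Each scan then adds at most $\Delta'^{1/p}|\mathsf{Opt}|$ sets. The last scan has threshold 1, so the result is a cover. ∎

## 5 Hard Instances

### 5.1 A Single Copy

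Fix an integer $L\ge2$, a prime $q$ and an integer $t\ge q$. Put $t_1=1$, $t_2=\dots=t_L=t$ and $t_{L+1}=q$.

**Definition 5.1. (Chain)** *A chain consists of functions $f_j:[t_j]\to[t_{j+1}]$ for $j\in[L]$, called its tables. Its pointers are $v_1=1$ and $v_{j+1}=f_j(v_j)$. In a random chain, all table entries are independent and uniform.*

We encode a chain as a Set Cover instance. The set differences below follow [10, 3], with graphs of polynomials in place of the random sets of [3].

Let $D=\lceil\log_qt\rceil$, and choose distinct polynomials $\phi_1,\dots,\phi_t$ over $\mathbb F_q$ of degree less than $D$. Let $X=\mathbb F_q^L$, and let $\bot$ be one extra element. Define $A_{1,1}=X$ and
$$A_{j,v}=\{x\in X\mid x_j=\phi_v(x_1)\}\qquad(2\le j\le L,\ v\in[t]).$$
The sets of the instance form $L$ levels.

- Level $j<L$ contains the set $A_{j,v}\setminus A_{j+1,f_j(v)}$ for each $v\in[t_j]$.
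- Level $L$ contains one set for each pair $(v,a)\in[t]\times[q]$, in a fixed order. This set is $A_{L,v}$ if $a=f_L(v)$, and $\{\bot\}$ otherwise.

Level $j$ depends only on $f_j$. Its number of sets and its total size do not depend on the chain at all. Every set has size at most $q^L$, and all levels together occupy at most $2Ltq^{L-1}$ words.

**Lemma 5.1.** *The set $X$ can be covered by $L$ sets of the instance. Every cover of $X$ with fewer than $q/D$ sets contains the set with index $(v_L,v_{L+1})$ in level $L$.*

*Proof.* Take the set with index $v_j$ in each level $j<L$, and the set $A_{L,v_L}$, which has index $(v_L,v_{L+1})$. A point $x$ is covered in the largest level $j$ with $x\in A_{j,v_j}$.

For the second claim, consider the $q$ points of the curve
$$\Gamma=\{(y,\phi_{v_2}(y),\dots,\phi_{v_L}(y))\mid y\in\mathbb F_q\}.$$
For $j<L$, the set with index $v_j$ misses $\Gamma$, because $\Gamma\subseteq A_{j+1,v_{j+1}}$. Apart from the set with index $(v_L,v_{L+1})$, every remaining set is $\{\bot\}$ or lies in some $A_{j,v}$ with $j\ge2$ and $v\ne v_j$. It meets $\Gamma$ in fewer than $D$ points, since $\phi_v-\phi_{v_j}$ has fewer than $D$ roots. ∎

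### 5.2 Many Copies

An *owner map* is a function $o:[L]\to[P]$, where $2\le P\le L$, with $o(j)\ne o(j+1)$ for all $j<L$. Consider $g$ independent random chains, with pointers $v^c_j$ for $c\in[g]$. Player $o(j)$ holds table $j$ of every chain.

In a *protocol*, the players write messages of fixed lengths on a shared board, in a fixed order. Each message is a function of its writer's tables and of the board.

**Definition 5.2. (Slow protocol)** *A protocol is slow if its messages can be divided into $L$ consecutive, possibly empty, phases such that player $o(j)$ is silent in phase $j$.*

To analyse slow protocols, we use the following form of the density-restoring partition [13]. It is proved in Appendix A.

**Lemma 5.2.** *Let $\mu$ be a distribution on $[a]^{I}$, for a finite set $I$. Its support can be partitioned into parts $Y$, each with a set $K(Y)\subseteq I$, so that:*

1. *For every $J\subseteq I\setminus K(Y)$ and $y\in[a]^J$, we have $\mu(f_J=y\mid Y)\le(2/a)^{|J|}$.*
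2. *If $\mu(f)\le2^da^{-|I|}$ for all $f$, then for every $x\ge0$, the parts with $|K(Y)|>d+x$ have total mass at most $2^{-x}$.*

**Lemma 5.3.** *Suppose that a slow protocol writes at most $C$ bits, and that the final board determines lists $\Lambda^1,\dots,\Lambda^g\subseteq[q]$ of size at most $q/24$. If $t\ge24L(C/g+2)$, then*
$$\Pr\big[v^c_{L+1}\in\Lambda^c\text{ for at least }g/2\text{ chains }c\big]\le3L\cdot2^{-g/(8L)}.$$

*Proof.* Let $F_j$ consist of table $j$ of all chains. We view it as a string over $[t_{j+1}]$ with positions $(c,v)\in[g]\times[t_j]$. Let $\Pi_j$ be the board after phase $j$. Put $H_j=(F_1,\dots,F_{j-1},\Pi_j)$, and let $\mu_j$ be the distribution of $F_j$ given $H_j$.

Given $H_j$, the unrevealed tables of different players are independent. Those of one player are uniform among the values that, together with that player's revealed tables, reproduce that player's messages. This has three consequences.

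- (a) The distribution $\mu_1$ is uniform, since player $o(1)$ is silent in phase 1.
- (b) For $j<L$, the strings $F_j$ and $F_{j+1}$ are independent given $H_j$.
- (c) For $j<L$, the distribution $\mu_{j+1}$ is determined by $H_j$. Indeed, passing from $H_j$ to $H_{j+1}$ reveals only tables and messages of players other than $o(j+1)$.

Apply Lemma 5.2 to each $\mu_j$, using a fixed rule to choose the partition. Let $Y_j$ be the part containing $F_j$, and let $K_j=K(Y_j)$. By (a), we may take the partition for $j=1$ to have a single part, with $K_1=\emptyset$.

*The sets $K_j$ are small.* Let $\pi$ be the probability of the observed $\Pi_j$ given $F_1,\dots,F_{j-1}$. There are at most $2^C$ boards, so $\Pr[\pi<2^{-C-g}]\le2^{-g}$. Since $F_j$ is uniform given the earlier tables, $\mu_j$ is pointwise at most $1/\pi$ times the uniform distribution. Lemma 5.2 with $d=C+g$ and $x=g$ gives
$$\Pr[|K_j|>C+2g]\le2\cdot2^{-g}.\tag{5.1}$$

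*Few pointers enter these sets.* For $j\le L$, let $Z_j^c=\{v\mid(c,v)\in K_j\}$, and let $Z^c_{L+1}=\Lambda^c$. Define
$$E_j=\{c\mid v_j^c\in Z_j^c\}.$$
Then $E_1=\emptyset$, and we have to bound $|E_{L+1}|$.

Fix $j\le L$, and condition on $H_j$, on $Y_j$ and on all the sets $Z^c_{j+1}$. For $j<L$, these sets are determined by $(H_j,F_{j+1})$, by (c). For $j=L$, they are determined by $H_L$. By (b), the conditional distribution of $F_j$ is therefore $\mu_j(\cdot\mid Y_j)$.

The conditioning fixes the pointers $v_j^c$ and the set $E_j$. For $c\notin E_j$, the next pointer $v_{j+1}^c$ is the entry of $F_j$ at the position $(c,v^c_j)$, which lies outside $K_j$. Hence, for every $J\subseteq[g]\setminus E_j$, the conditional probability that $J\subseteq E_{j+1}$ is at most $\prod_{c\in J}2|Z^c_{j+1}|/t_{j+1}$. Summing over $J$, we obtain, under the same conditioning,
$$\mathbb E\big[2^{|E_{j+1}\setminus E_j|}\big]\le\prod_{c\in[g]}\Big(1+\frac{2|Z^c_{j+1}|}{t_{j+1}}\Big)\le\exp\Big(\frac2{t_{j+1}}\sum_{c\in[g]}|Z^c_{j+1}|\Big).\tag{5.2}$$

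Let $j<L$. If $|K_{j+1}|\le C+2g$, the right-hand side of (5.2) is at most $e^{g/(12L)}\le2^{g/(8L)}$. Markov's inequality and (5.1) give
$$\Pr\big[|E_{j+1}\setminus E_j|\ge g/(4L)\big]\le3\cdot2^{-g/(8L)}.$$
For $j=L$, the right-hand side of (5.2) is at most $e^{g/12}\le2^{g/8}$, so
$$\Pr\big[|E_{L+1}\setminus E_L|\ge g/4\big]\le2^{-g/8}.$$
If none of these $L$ events occurs, then $|E_{L+1}|\le\sum_{j=1}^L|E_{j+1}\setminus E_j|<g/2$. ∎

## 6 Lower Bounds

### 6.1 Schedules

Consider an algorithm that makes at most $R$ reads. Choose integers $r$ and $h$ with $rh\ge R$, and divide its execution into $r$ *rounds* of $h$ consecutive reads each. The final rounds may be shorter or empty.

**Definition 6.1. (Schedule)** *A schedule is a sequence $Q=(Q_1,\dots,Q_r)$ of subsets of $[N]$ with $|Q_i|\le h$ and $\sum_i|Q_i|\le R$. The trace of a block $b$ is $\{i\mid b\in Q_i\}$. The pattern of a tuple in $[N]^P$ is the tuple of its traces.*

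Every execution has a schedule, in which $Q_i$ is the set of blocks read in round $i$. This schedule depends on the input, but there are at most $2^{rN}$ schedules in total.

**Definition 6.2. (Slow pattern)** *Given an owner map $o$, a pattern $(\psi_1,\dots,\psi_P)$ is slow if its traces are pairwise disjoint, and $[r]$ can be divided into consecutive, possibly empty, intervals $J_1,\dots,J_L$ with $\psi_{o(j)}\cap J_j=\emptyset$ for all $j$.*

The next lemma is our main reduction. It leaves only a counting problem about schedules.

**Lemma 6.1.** *Fix $R,r,h$ and an owner map $o:[L]\to[P]$. Suppose that for every schedule $Q$ there is a family $\mathcal T_Q$ of at most $T$ slow patterns such that at least a fraction $\beta>0$ of the tuples in $[N]^P$ have their pattern in $\mathcal T_Q$. Let $\xi=500LrT/\beta$, and let $q$ be a prime with*
$$q^L\le\Delta\qquad\text{and}\qquad4L^2\xi wq^L\le\min\{M/s,\ n/N\}.\tag{6.1}$$
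*Put $t=\lceil\xi wq^Ls/n\rceil$ and $D=\lceil\log_qt\rceil$. Then every algorithm with workspace $s$ and at most $R$ reads has approximation factor at least $\beta q/(384LD)$.*

*Proof.* **The instance.** Take $k=\lfloor(n-1)/q^L\rfloor$ independent random chains. Encode them as in Section 5.1 on disjoint copies of $X$, sharing the element $\bot$. By (6.1),
$$k\ge\frac n{2q^L}\ge2L^2\xi wN.\tag{6.2}$$
By Lemma 5.1, $|\mathsf{Opt}|\le kL+1\le2kL$.

Split each copy into $P$ *packets*, where packet $a$ contains the levels $j$ with $o(j)=a$. A *layout* assigns every packet to a block. Under a schedule, the pattern of a copy is the pattern of the blocks of its packets. We claim that some layout has the following two properties.

1. Every block receives at most $2kP/N$ packets.
2. For every schedule $Q$, at least $\beta k/2$ copies have their pattern in $\mathcal T_Q$.

Assign the packets independently and uniformly. By Chernoff bounds, the first property fails with probability at most $Ne^{-kP/(3N)}$, and the second with probability at most $2^{rN}e^{-\beta k/8}$. Both are below $1/4$, by (6.2) and $N\le n\le2^w$. Fix a layout with both properties.

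Since $t\le2\xi wq^Ls/n$, $kq^L\le n$ and $q\ge2$, the packets in one block occupy at most
$$\frac{2kP}N\cdot2Ltq^{L-1}\le\frac{4L^2\xi wq^Ls}N\le B$$
words. Fill the remaining words of each block with copies of $\{\bot\}$. This gives a file of exactly $N$ blocks. The addresses of the packets and the identifiers of their sets do not depend on the chains.

Now fix the algorithm's random string, so that only the chains are random. Call a copy *cheap* if the output contains at most $q/(24D)$ of its sets.

**One schedule and one pattern.** Fix a schedule $Q$ and a pattern $\psi\in\mathcal T_Q$. Let $G$ be the class of copies with pattern $\psi$. Call $G$ *large* if $g=|G|\ge\beta k/(4T)$, and suppose that it is. Let $\mathcal E(Q,\psi)$ be the event that the execution has schedule $Q$, the output is a cover, and at least half of the copies in $G$ are cheap.

To bound its probability, fix the chains outside $G$. The chains in $G$ remain independent and uniform. We define a protocol for these chains that tries to simulate the algorithm round by round.

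If a block in $Q_i$ contains packet $a$ of a copy in $G$, then $i\in\psi_a$. The traces are disjoint, so there is at most one such $a$ for each round $i$. If $i\in\psi_a$, then player $a$ knows the contents of all blocks in $Q_i$. This player simulates round $i$ and writes the resulting state on the board. If $i$ lies in no trace of $\psi$, everyone can simulate the round, and nothing is written. If the algorithm requests a block outside $Q_i$ in round $i$, its state is replaced by an abort symbol from then on.

This protocol is slow, because $\psi$ is slow. It writes $C\le r(sw+1)\le2rsw$ bits. If it does not abort, the board determines the algorithm's output. For a cheap copy $c$, let $\Lambda^c$ contain all $a\in[q]$ such that the output includes a level-$L$ set of $c$ with an index of the form $(v,a)$. For the other copies, or after an abort, let $\Lambda^c=\emptyset$. All lists have size at most $q/24$.

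On the event $\mathcal E(Q,\psi)$ there is no abort, and Lemma 5.1 gives $v^c_{L+1}\in\Lambda^c$ for every cheap copy in $G$. Moreover, $g\ge\beta n/(8Tq^L)$ and $s\ge n$, so
$$24L\Big(\frac Cg+2\Big)\le24L\cdot18\cdot\frac{rTwq^Ls}{\beta n}\le t.$$
Lemma 5.3 therefore applies. By (6.2), $g\ge250L^3rwN$. Averaging over the chains outside $G$, we get
$$\Pr[\mathcal E(Q,\psi)]\le3L\cdot2^{-30L^2rwN}.$$

**All schedules.** There are at most $2^{rN}$ schedules and at most $2^{rL}$ patterns. With probability at least $9/10$, none of the events $\mathcal E(Q,\psi)$ for large classes occurs.

Suppose that this is the case and that the output is a cover. Let $Q$ be the actual schedule. Among the classes with patterns in $\mathcal T_Q$, those that are not large contain at most $\beta k/4$ copies. The large ones thus contain at least $\beta k/4$ copies, and more than half of these are not cheap. The output therefore has more than
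$$\frac{\beta k}8\cdot\frac q{24D}\ge\frac{\beta q}{384LD}\,|\mathsf{Opt}|$$
sets. The probability bound holds for every random string. Hence there is an instance on which the algorithm achieves the factor $\beta q/(384LD)$ with probability at most $1/10$. ∎

Both applications of the lemma use the following estimate.

**Observation 6.1.** *Under any schedule, two independent uniform blocks have intersecting traces with probability at most $\sum_i|Q_i|^2/N^2\le hR/N^2$.*

### 6.2 Any Number of Scans

**Theorem 6.1.** *Let $\sigma=\min\{\Delta,\ M/s,\ n/N\}$, and let $p\ge1$ be an integer. Every algorithm with workspace $s$ and at most $pN$ reads has approximation factor*
$$\Omega\big(\sigma^{1/(2p+1)}/\log^9n\big),$$
*where the constant is independent of $p$. Consequently, for $\alpha\ge\log n$, an $\alpha$-approximation requires at least $N\big(\frac1{22}\log_\alpha\sigma-2\big)$ reads.*

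*Proof.* We may assume that $p\le\log n$, as otherwise $\sigma^{1/(2p+1)}\le2$. Let $P=2$ and $L=2p+1$, and let the owner map alternate. Put
$$r=16p^4,\qquad h=\Big\lceil\frac N{16p^3}\Big\rceil,\qquad\beta=\frac1{8p^2},\qquad T=(r+1)^{2p}.$$
With $\xi$ as in Lemma 6.1, we have $4L^2\xi=O(p^9)\cdot(17p^4)^{2p}$. Hence $(4L^2\xi w)^{1/L}\le c_0p^4w^{1/3}$ for an absolute constant $c_0\ge16$.

Let $x=\sigma^{1/L}/(c_0p^4w^{1/3})$. If $x<2$, the claimed bound is trivial. Otherwise, choose a prime $q\in[x/2,x]$. It satisfies (6.1). Since $s\ge B$, we also have $N\ge M/s\ge\sigma\ge16p^3$, and so $h\le N/(8p^3)$.

Fix a schedule with $R=pN$. Call a block *light* if its trace has size at most $p$. At most $pN/(p+1)$ blocks are not light, so at least a fraction $1/(4p^2)$ of all pairs consist of light blocks. By Observation 6.1, at most a fraction $1/(8p^2)$ of all pairs have intersecting traces. Hence at least a fraction $\beta$ of the pairs have disjoint traces of size at most $p$. There are at most $T$ such patterns.

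Each of these patterns $(\psi_1,\psi_2)$ is slow. Let $i_0=1$, and let $i_j$ be the first round $i\ge i_{j-1}$ in $\psi_{o(j)}$, or $r+1$ if there is none. The traces are disjoint and the owners alternate, so $i_1,i_2,\dots$ are distinct members of $\psi_1\cup\psi_2$ until they reach $r+1$. This union has at most $2p<L$ members, so $i_L=r+1$. The intervals $J_j=[i_{j-1},i_j)$ satisfy Definition 6.2.

Finally, $t\le M/n$ by (6.1), so $D=O(\log n)$. Lemma 6.1 gives the approximation factor
$$\Omega\Big(\frac{\sigma^{1/L}}{p^7w^{1/3}\log n}\Big)=\Omega\Big(\frac{\sigma^{1/L}}{\log^9n}\Big).$$

For the consequence, suppose that $R$ reads suffice, and take $p=\lfloor R/N\rfloor+1$. For large $n$ we get $\sigma^{1/(2p+1)}\le\alpha^{11}$, and hence $2R/N+3\ge\frac1{11}\log_\alpha\sigma$. ∎

Combining this with our algorithms gives two tight bounds.

**Theorem 6.2.** *For every constant $a\ge1$ there is a constant $c$ such that the following holds. Let $n\log n\le s\le n\log^an$, $\alpha\ge c(\log n+\log^2B)$ and $\rho=\min\{B,\Delta\}\ge\alpha^c$. With workspace $s$, an $\alpha$-approximation can be found with $O(N\log_\alpha\rho)$ reads for every $N$. For $N=\lfloor n/\sqrt B\rfloor$, it requires $\Omega(N\log_\alpha\rho)$ reads.*

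*Proof.* For the upper bound, apply Theorem 4.1 with $p=\lceil2\log_\alpha(\rho\lambda)\rceil$. Then $p=O(\log_\alpha\rho)=O(\log B)$ and $\min\{\Delta,B\lambda\}^{1/p}\le\sqrt\alpha$. The approximation factor is $O(\log n+\sqrt\alpha\log B)$, which is at most $\alpha$ for large $c$.

For the lower bound, we have $n/N\ge\sqrt B$ and $M/s\ge\sqrt B/(2\log^an)\ge B^{1/4}$ for large $c$. Thus $\sigma\ge\rho^{1/4}$, and Theorem 6.1 applies. ∎

For example, the Greedy-like factor $O(\log n)$ costs $\Theta(\log B/\log\log n)$ scans in the worst case when $B$ is superpolylogarithmic and at most $2^{\sqrt{\log n}}$. Sequential algorithms need $\Omega(\log n/\log\log n)$ scans [10], so seeking gives an asymptotic saving in this range.

**Theorem 6.3.** *For every constant $0<\varepsilon<1$ there is a constant $c$ such that the following holds. Let $M/n\le B^{1-\varepsilon}$, $s\ge cn\log n$, $\alpha\ge c(\log n+\log^2B)$ and $\rho=\min\{\Delta,M/s\}\ge\alpha^c$. The optimal number of reads for an $\alpha$-approximation with workspace $s$ is $\Theta(N\log_\alpha\rho)$. The upper bound uses $O(n\log n)$ words of RAM and includes all transfers to and from scratch disk.*

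*Proof.* Note that $\rho\le B$. If $\rho=\Delta$, use Theorem 4.1 as in the previous proof. Otherwise, use Theorem 3.1 with $s'=s/4$ and $p=\lceil2\log_\alpha(4\rho)\rceil$. The workspace is $3s/4+O(n\log n)\le s$, and the approximation factor is again $O(\log n+\sqrt\alpha\log B)\le\alpha$.

For the lower bound, $n/N=nB/M\ge B^\varepsilon\ge\rho^\varepsilon$. Thus $\sigma\ge\rho^\varepsilon$, and Theorem 6.1 applies. ∎

### 6.3 A Constant Number of Scans

When $p$ is constant, we can afford one player per level. This recovers the exact streaming exponent.

**Theorem 6.4.** *Fix an integer $p\ge1$ and constants $0<\gamma\le1$ and $a>0$. Suppose that*
$$s\log n\le n\Delta^a\qquad\text{and}\qquad\Delta\log n\le\min\{M/s,\ n/N\}.$$
*Every algorithm with workspace $s$ and at most $(p+1-\gamma)N$ reads has approximation factor $\Omega(\Delta^{1/(p+1)})$. The constant depends on $p$, $\gamma$ and $a$.*

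*Proof.* Let $P=L=p+1$, $o(j)=j$, $R=(L-\gamma)N$ and $\eta=\gamma/(2L)$. Let $r$ be a constant multiple of $L$ with $r\ge2L^4/\eta^L$, and let $h=\lceil R/r\rceil$. We may assume that $\Delta$ exceeds any given constant. Since $N\ge M/s\ge\Delta$, we may also assume that $N\ge r/\eta$. In particular, $h\le2LN/r$.

Fix a schedule, and divide $[r]$ into $L$ equal intervals $J_1,\dots,J_L$. The rounds in one interval read at most
$$hr/L\le(1-2\eta)N+r/L\le(1-\eta)N$$
blocks. Hence, for at least a fraction $\eta^L$ of the tuples $(b_1,\dots,b_L)$, each $b_j$ is unread during $J_j$. By Observation 6.1, the fraction of tuples with two intersecting traces is at most
$$\binom L2\frac{2L^2}r\le\frac{\eta^L}2.$$
At least a fraction $\beta=\eta^L/2$ of the tuples therefore have slow patterns. There are at most $T=2^{rL}$ patterns, so $\xi$ is a constant.

Let $x=(\Delta\log n/(4L^2\xi w))^{1/L}=\Theta(\Delta^{1/L})$, and choose a prime $q\in[x/2,x]$. Then (6.1) holds. Moreover, $t=O(\Delta^{a+1})$, so $D=O(1)$. Lemma 6.1 gives the factor $\Omega(q)=\Omega(\Delta^{1/(p+1)})$. ∎

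For a constant $b$, the hypotheses hold with $s=n\log^bn$, $\Delta\ge\log n$, $B\ge2\Delta^2\log^{b+2}n$ and $N=\lfloor n/(\Delta\log n)\rfloor$. Multi-Pass Emek-Rosén attains the factor $8(p+1)\Delta^{1/(p+1)}$ with $pN$ sequential reads and $O(n)$ words of workspace [4, Theorem 6.1]. In particular, for these parameters, improving on the one-pass factor $O(\sqrt\Delta)$ by more than a constant requires $(2-o(1))N$ reads, in whatever order they are made.

## 7 Conclusions and Future Work

We have shown that the gap between streaming Set Cover algorithms and DFG persists under adaptive block access. In the parameter ranges stated above, seeks reduce the worst-case number of scans from $\log_\alpha n$ to $\log_\alpha B$, and no further. On the sparse instances of Theorem 6.3 with large sets, a polylogarithmic factor at the cost of a constant number of scans requires workspace close to the size of the input.

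Three questions remain. First, our lower bounds need more elements than blocks, because the union bound over schedules relies on this. We do not know the optimal number of reads for files with $N\gg n$. Second, for growing $p$, there is a gap between the exponent $1/(2p+1)$ of Theorem 6.1 and the exponent $1/(p+1)$ achieved by scanning. Third, we have not implemented Block-Sampled Greedy. It would be useful to learn whether it saves time on instances whose largest sets span many blocks.

## A Proof of Lemma 5.2

Start with $W$ equal to the support of $\mu$. While $W$ is non-empty, choose a largest set $K\subseteq I$ for which some $z\in[a]^K$ satisfies
$$\mu(f_K=z\mid W)\ge(2/a)^{|K|}.$$
The empty set always qualifies. Make $Y=\{f\in W\mid f_K=z\}$ a part with $K(Y)=K$, and remove it from $W$.

If the first property failed for some $J$, then $J$ would be non-empty and $K\cup J$ would also have qualified. This contradicts the choice of $K$.

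For the second property, suppose that $\mu(f)\le2^da^{-|I|}$ for all $f$. When a part is created, we have
$$\mu(W)(2/a)^{|K|}\le\mu(f_K=z)\le2^da^{-|K|}.$$
Thus $|K|>d+x$ implies $\mu(W)<2^{-x}$. All parts with $|K|>d+x$ are contained in the set $W$ from which the first of them was removed, so their total mass is at most $2^{-x}$. ∎
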